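# A Short Proof of the Efficiency Ordering of Three Robust Estimators of Multivariate Location

Claude

*Autonomous unpublished manuscript*

## Abstract

Dhar and Chaudhuri showed that, for Gaussian data in dimension $d\ge2$, the affine equivariant spatial median is asymptotically more efficient than the affine equivariant co-ordinatewise median, which is more efficient than the minimum covariance determinant (MCD) estimator. They gave corresponding results for $t$-type densities with a sufficiently large exponent $k$. We derive these comparisons from Bernoulli's and Jensen's inequalities, without estimating the trimming radius of the MCD estimator. For $t$-type densities, the proof gives the full ordering whenever $k\ge d$, a wider range than the earlier argument gives. One of the earlier thresholds is printed without a factor $\sqrt d$. We show that the statement with that threshold is false, and our result contains the corrected statement.

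**Keywords and phrases:** Asymptotic efficiency, beta distribution, minimum covariance determinant, multivariate medians, multivariate $t$ distribution.

## 1 Introduction

The univariate median can be extended to $R^d$ by minimizing the sum of the distances to the observations. Euclidean distance leads to the spatial median, and $l_1$ distance to the co-ordinatewise median. Affine equivariant versions of both are obtained by transformation and re-transformation (TR); see Chakraborty, Chaudhuri and Oja [5] and Chakraborty and Chaudhuri [4]. Their standard competitor is the MCD estimator, which averages the half of the sample with the smallest covariance determinant (see Rousseeuw and Leroy [11]).

The limit law of the MCD location estimator is due to Butler, Davies and Jhun [2], and Cator and Lopuhaä [3] later obtained it under weaker conditions. Efficiencies at Gaussian and $t$ distributions were computed by Croux and Haesbroeck [6] for the MCD scatter estimator, and by Möttönen, Oja and Tienari [9] for spatial sign tests.

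Dhar and Chaudhuri [7] compared the three location estimators analytically, and theirs is the only earlier proof of the ordering known to us. They compare the two medians by induction on the dimension. For the MCD estimator, they bound the trimming radius using median–mean inequalities based on Groeneveld and Meeden [8]. In the $t$-type case this takes a lemma on the mode, median and mean of the radial distribution, followed by a separate chain of gamma function estimates for each median.

The proof given here needs no bound on the trimming radius. We write the MCD variance in terms of averages over the inner half of the distribution, and we use only the fact that discarding the largest values of a random variable lowers its mean. A one-line bound on a beta integral takes care of both medians. The results are stated in Section 2, discussed in Section 3 and proved in the Appendix.

## 2 Comparison of asymptotic efficiencies

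Let the observations be i.i.d. with density $(\det\Sigma)^{-1/2}g\{(\mathbf x-\theta)^T\Sigma^{-1}(\mathbf x-\theta)\}$ on $R^d$, where $d\ge2$ and $\Sigma$ is positive definite. Write $g_1$ for the univariate marginal of the spherical density $g(|\mathbf x|_2^2)$, and $m$ for the median of $|\mathbf X|_2$ under that density.

For the Gaussian and $t$-type densities considered below, the TR spatial median, the TR co-ordinatewise median and the MCD estimator have asymptotic dispersion matrices $(\sigma_i^2/n)\Sigma$, $i=1,2,3$, respectively, where

$$
\sigma_1^2=\frac{d\,\Gamma(d/2)^2}{\pi(d-1)^2\,\Gamma((d-1)/2)^2\,g_1(0)^2},\qquad
\sigma_2^2=\frac1{4g_1(0)^2},
\tag{1}
$$

$$
\sigma_3^2=\frac{d\,\Gamma(d/2)\int_0^m r^{d+1}g(r^2)\,dr}{8\pi^{d/2}\left\{\int_0^m r^{d+1}g'(r^2)\,dr\right\}^2}.
\tag{2}
$$

These expressions come from [5], [4] and [2, Theorem 4]. They are also the starting point of [7], whose two theorems are inequalities between these three numbers. The first of those theorems is the following.

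**Theorem 1:** *For the Gaussian density in any dimension $d\ge2$, $\sigma_1^2<\sigma_2^2<\sigma_3^2$.*

The $t$-type density with exponent $k>d/2$ is given by $g(y)\propto(1+y)^{-k}$. Up to scale, it is the multivariate $t$ density with $2k-d$ degrees of freedom. Put

$$
c_d=\sqrt{\frac{2\pi}{d}}\;\frac{\Gamma((d+1)/2)}{\Gamma(d/2)}.
$$

**Theorem 2:** *For a $t$-type density with $d\ge2$ and $k>d/2$, we have $\sigma_1^2<\sigma_2^2$. If $k\ge d$, then*

$$
\sigma_1^2<\sigma_2^2\le\frac1{k-d/2}<\sigma_3^2 .
$$

*In particular, $\sigma_1^2<\sigma_3^2$ for $k>(d+1)/(2-\sqrt2)$, and $\sigma_2^2<\sigma_3^2$ for $k>(d+1)/(2-c_d)$.*

The first and last sentences together are Theorem 2 of [7], with one necessary correction. The proof of $\sigma_2^2<\sigma_3^2$ in [7] arrives at the condition $\{k-(d+1)/2\}^2/k^2>c_d^2/4$. For $k>(d+1)/2$, where the radial mean used in that proof is finite, this says $k>(d+1)/(2-c_d)$. However, the last line of that proof and the statement of the theorem give the threshold as

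$$
\frac{(d+1)\Gamma(d/2)}{2\sqrt d\,\Gamma(d/2)-\sqrt{2\pi}\,\Gamma((d+1)/2)}=\frac1{\sqrt d}\cdot\frac{d+1}{2-c_d},
\tag{3}
$$

so a factor $\sqrt d$ has been lost. (We refer to the technical report version of [7], and have not seen the journal text.)

Part (a) of the next result shows that the statement with threshold (3) is false. Part (b) limits the range in which it can fail. Neither part is used in proving Theorems 1 and 2.

**Proposition 1:** *Consider a $t$-type density with $d\ge2$.*

*(a) If $d\ge20$ and $k=d/2+1$, then $\sigma_3^2<\sigma_2^2$. For $d=100$, this value of $k$ exceeds the threshold (3).*

*(b) If $k\ge d/2+18$, then $\sigma_2^2<\sigma_3^2$.*

## 3 Some concluding remarks

In terms of the degrees of freedom $\nu=2k-d$, the ordering $\sigma_1^2<\sigma_2^2<\sigma_3^2$ holds whenever $d\ge2$ and $\nu\ge\min(d,36)$. Its second inequality is reversed when $\nu=2$ and $d\ge20$. We have not determined the exact boundary between the two cases.

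Dhar and Chaudhuri [7, Section 5] point out that, in multivariate linear regression with elliptic errors, the analogues of the three estimators have asymptotic dispersions equal to $\sigma_1^2$, $\sigma_2^2$ and $\sigma_3^2$ times a common matrix. The wider range of $k$ therefore applies in that setting too.

## 4 Appendix: Proofs

Put $a=d/2$, and let $B(s,t)=\Gamma(s)\Gamma(t)/\Gamma(s+t)$ be the beta function. Let $\mathbf X$ have density $g(|\mathbf x|_2^2)$, let $Y=|\mathbf X|_2^2$, and write $E_*$ for expectation conditional on the event $Y\le m^2$, which has probability $1/2$. In polar co-ordinates,

$$
E_*h(Y)=\frac{4\pi^{d/2}}{\Gamma(d/2)}\int_0^m h(r^2)\,r^{d-1}g(r^2)\,dr ,
$$

so that (2) reads

$$
\sigma_3^2=\frac{a\,E_*Y}{\{E_*[Yg'(Y)/g(Y)]\}^2}.
\tag{4}
$$

Since the conditioning discards the largest values of $Y$, we have $E_*h(Y)<Eh(Y)$ whenever $h$ is strictly increasing and $h(Y)$ is integrable.

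The following bound is of the classical Wallis type and is not new (see Qi [10] for a survey of such bounds).

**Lemma 1:** *For $s\ge1$, $B(s,1/2)\le2/\sqrt s$.*

**Proof of Lemma 1:** Bernoulli's inequality $1-v^s\le s(1-v)$ gives

$$
B(s,1/2)=\int_0^1\frac{v^{s-1}\,dv}{\sqrt{1-v}}\le\sqrt s\int_0^1\frac{v^{s-1}\,dv}{\sqrt{1-v^s}}=\frac2{\sqrt s}.\qquad\square
$$

**Proof of Theorem 1:** As noted in [7], the ratio of the two variances in (1) does not depend on $g$. By the identity $(d-1)\Gamma((d-1)/2)=2\Gamma(a+1/2)$ and Lemma 1,

$$
\frac{\sigma_1^2}{\sigma_2^2}=\frac{2a\,B(a,1/2)^2}{\pi^2}\le\frac8{\pi^2}<1 .
\tag{5}
$$

For the Gaussian density, $g'/g=-1/2$, $g_1(0)^2=1/(2\pi)$ and $E_*Y<EY=d$. Hence (4) gives

$$
\sigma_3^2=\frac{2d}{E_*Y}>2>\frac\pi2=\sigma_2^2.\qquad\square
$$

The separating constant 2 is the same as in [7]. The next proof uses the standard beta transformation of the radius of a $t$ vector, which also underlies the MCD consistency factor of Barabesi et al. [1].

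**Proof of Theorem 2:** The first assertion is (5). Put $b=k-a>0$.

Integrating out $d-1$ co-ordinates gives, by scaling, $g_1(x)\propto(1+x^2)^{-b-1/2}$. The integral of this last function over the real line is $B(b,1/2)$, so

$$
\sigma_2^2=B(b,1/2)^2/4 .
\tag{6}
$$

The density of $Y$ is proportional to $y^{a-1}(1+y)^{-k}$, so $W=Y/(1+Y)$ has the $\mathrm{Beta}(a,b)$ distribution. Thus $\mu:=E_*W<EW=a/k$. We have $Yg'(Y)/g(Y)=-kW$, and $Y=W/(1-W)$ is a convex function of $W$. By (4) and Jensen's inequality,

$$
\sigma_3^2=\frac{a}{k^2\mu^2}\,E_*\!\left[\frac W{1-W}\right]\ge\frac a{k^2\mu(1-\mu)} .
\tag{7}
$$

Now let $k\ge d$. Then $\mu<a/k\le1/2$, and hence $\mu(1-\mu)<ab/k^2$. Also $b\ge a\ge1$, so Lemma 1 applies to (6). Therefore

$$
\sigma_2^2\le\frac1b<\sigma_3^2 .
$$

It remains to see that the two thresholds in the last assertion exceed $d$. Lemma 1 and the Cauchy–Schwarz inequality $\Gamma(a+1/2)^2\le\Gamma(a)\Gamma(a+1)$ give, respectively, the two bounds in

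$$
\frac\pi2\le c_d=\frac{\pi}{\sqrt a\,B(a,1/2)}\le\sqrt\pi .
\tag{8}
$$

So both $2-\sqrt2$ and $2-c_d$ lie in $(0,1)$, as required. $\square$

**Proof of Proposition 1:** Formulas (6) and (7) hold for every $k>d/2$.

(a) Here $b=1$, so $\sigma_2^2=1$. The variable $W$ has distribution function $w^a$ and median $q=2^{-1/a}$. Hence $E_*W^j=aq^j/(a+j)$, and in particular $k\mu=aq$. In the equality in (7), expand $W/(1-W)$ as a geometric series. Comparing the sum with an integral and then applying the Cauchy–Schwarz inequality, we get

$$
\sigma_3^2=q^{-2}\sum_{j\ge1}\frac{q^j}{a+j}\le2^{4/d}\int_0^\infty\frac{2^{-t}}{1+t}\,dt\le\frac{2^{4/d}}{\sqrt{\log4}} .
$$

For $d\ge20$ this is less than 1, because $2^{1/5}<1.15<\sqrt{\log4}$. For $d=100$ we have $k=51$, while by (8) the threshold (3) is at most $101/\{10(2-\sqrt\pi)\}<45$.

(b) Let $S=\operatorname{sign}(Y-m^2)$, which has mean 0 and variance 1. Then

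$$
\frac ak-\mu=\operatorname{Cov}(W,S)\le\sqrt{\operatorname{Var}W}=\frac1k\sqrt{\frac{ab}{k+1}}<\frac{\sqrt b}k .
$$

Thus $k(1-\mu)<b+\sqrt b$. Since also $k\mu<a$, (7) gives $\sigma_3^2>1/(b+\sqrt b)$. On the other hand, (6) and $\Gamma(b)^2\le\Gamma(b-1/2)\Gamma(b+1/2)$ give $\sigma_2^2\le\pi/(4b-2)$. It therefore suffices that $\pi(1+b^{-1/2})+2/b\le4$. The left side decreases in $b$ and equals $3.993\ldots$ at $b=18$. $\square$

## References

[1] Barabesi, L., Cerioli, A., García-Escudero, L. A. and Mayo-Iscar, A. (2023) Consistency factor for the MCD estimator at the Student-$t$ distribution, *Statistics and Computing* **33**, article 132.

[2] Butler, R. W., Davies, P. L. and Jhun, M. (1993) Asymptotics for the minimum covariance determinant estimator, *The Annals of Statistics* **21**, 1385–1400.

[3] Cator, E. A. and Lopuhaä, H. P. (2010) Asymptotic expansion of the minimum covariance determinant estimators, *Journal of Multivariate Analysis* **101**, 2372–2388. arXiv:0908.3767.

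[4] Chakraborty, B. and Chaudhuri, P. (1998) On an adaptive transformation-retransformation estimate of multivariate location, *Journal of the Royal Statistical Society, Series B* **60**, 145–157.

[5] Chakraborty, B., Chaudhuri, P. and Oja, H. (1998) Operating transformation retransformation on spatial median and angle test, *Statistica Sinica* **8**, 767–784.

[6] Croux, C. and Haesbroeck, G. (1999) Influence function and efficiency of the minimum covariance determinant scatter matrix estimator, *Journal of Multivariate Analysis* **71**, 161–190.

[7] Dhar, S. S. and Chaudhuri, P. On statistical efficiency of robust estimators of multivariate location, Technical report, Stat-Math Unit, Indian Statistical Institute, Calcutta. Journal version: *Statistical Methodology* **8** (2011), 113–128.

[8] Groeneveld, R. A. and Meeden, G. (1977) The mode, median, and mean inequality, *The American Statistician* **31**, 120–121.

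[9] Möttönen, J., Oja, H. and Tienari, J. (1997) On the efficiency of multivariate spatial sign and rank tests, *The Annals of Statistics* **25**, 542–552.

[10] Qi, F. (2010) Bounds for the ratio of two gamma functions, *Journal of Inequalities and Applications* **2010**, Article ID 493058.

[11] Rousseeuw, P. J. and Leroy, A. M. (1987) *Robust Regression and Outlier Detection*, John Wiley & Sons, New York.
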